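# Bounding the $F_1$-Score of Corrupted Label Detection With a Single Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrupted labels can be found by scoring each instance and flagging the lowest scores. For a class with $N^-$ corrupted and $N^+$ clean instances, Zhu, Dong and Liu (2022) state that this rule has $F_1$-score at least $1-(e^{-v}\max(N^-,N^+)+\alpha)/N^-$, with a probability $p$ defined through two beta variables. We give a short proof that compares the ranking with one fixed cut and needs no assumption on densities. The published statement is false for some parameters, so it cannot be proved without qualification. We prove it, with the same $F_1$ bound and the same $p$, whenever $p\ge 3/4$ and $e^{-v}\max(N^-,N^+)\ge2$. Counterexamples show that neither condition can simply be deleted. For all other parameters, the statement holds after allowing at most two more errors and subtracting from $p$ a term exponentially small in $e^{-v}\max(N^-,N^+)$.

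## 1. Introduction

The SimiFeat detector of Zhu et al. (2022) finds label errors without training a classifier. Its ranking version scores each instance by how well its label agrees with those of its neighbors, and flags the lowest scores in each class. The main theorem of that paper, Theorem 4.3, bounds the resulting $F_1$-score in terms of the separation and concentration of the scores.

**Limitations of the existing argument.** The original proof splits the scores into a central part and a tail. It compares the central order statistics with uniform ones, and expresses the density of their difference through a two-variable hypergeometric function. It also has two gaps: 1) a bound on the *expected* number of tail scores is used as a bound on their actual number; 2) order statistics on an interval of length $\Delta$ are given the beta laws of an interval of length one.

We take a different route. Ranking makes no more errors than the worse side of any fixed cut, and the errors of a fixed cut are sums of independent indicators. With the right cut, the theorem becomes a comparison of two binomial tails.

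Our contributions are as follows.

- *Simpler proof:* We obtain the published bound from Markov's inequality, the inequality $1+x\le e^x$, and elementary counting (Theorem 4.1). We use no order statistics of the scores, no decomposition into center and tail, and no special functions.
- *Fewer assumptions:* The scores need not have densities or be identically distributed.
- *Range of validity:* We show that the unrestricted statement is false (Section 5), and bound how far it can fail (Proposition 4.3).

### 1.1 Related Works

**Guarantees for label error detection.** The closest work is Zhu et al. (2022), from which we take the model and the statement. We know of no other proof of their theorem. Kim et al. (2021) bound the precision and recall of a different detector under a Gaussian mixture model.

**Ranking versus thresholding.** Comparing a selector of fixed size with a thresholding rule is a known device in variable selection; see Butucea et al. (2021, Proposition 6). Our first step is an inequality of this kind. What we add is the choice of the cut and the comparison with $p$.

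**Binomial and beta probabilities.** The link between binomial tails and uniform order statistics is classical (Feller, 1971). Bounding a tail through $\mathbb E\binom Zr$ is also standard (Schmidt et al., 1995). The density of a difference of beta variables, which we avoid, goes back to Pham-Gia and Turkkan (1993). We cite one binomial inequality of Doerr (2018), which sharpens Greenberg and Mohri (2014). Its only role is to derive an explicit condition on $\alpha$ from $p\ge3/4$.

## 2. Preliminaries

**Scores.** Fix one noisy class with $N^-\ge1$ corrupted and $N^+\ge1$ clean instances. A score is the cosine of two nonnegative vectors, so it lies in $[0,1]$. Let $\Delta,v>0$. Every clean score $S^{\rm true}$ and every corrupted score $S^{\rm false}$ satisfies, for all $t\ge0$,

$$
\begin{aligned}
\mathbb E S^{\rm true}&\ge\mu^{\rm true}, & \mathbb P(\mu^{\rm true}-S^{\rm true}\ge t)&\le e^{-vt^2/\Delta^2},\\
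\mathbb E S^{\rm false}&\le\mu^{\rm false}, & \mathbb P(S^{\rm false}-\mu^{\rm false}\ge t)&\le e^{-vt^2/\Delta^2}.
\end{aligned}\tag{1}
$$

Zhu et al. also assume that the score densities have height $1/\Delta$, attained at $\mu^{\rm true}$ and $\mu^{\rm false}$. Our proof does not use this.

**Conventions.** We make explicit two conventions on which the original proof relies.

- The scores are independent. The original proof uses this to obtain independent beta variables.
- The threshold $(1-\mathbb P(Y=j\mid\widetilde Y=j))N_j$ is identified with $N^-$, so exactly the $N^-$ lowest scores are flagged. The original proof uses this to equate precision and recall.

Ties may be broken arbitrarily.

**Detection errors.** Put $L=\min(N^-,N^+)$ and $M=\max(N^-,N^+)$. Let $H$ be the number of flagged clean instances. It is also the number of unflagged corrupted instances. Hence $H\le L$ and
$$F_1=1-H/N^-.$$

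**The published statement.** Fix an integer $0\le\alpha<N^+$. For independent $\beta_1\sim{\rm Beta}(N^-,1)$ and $\beta_2\sim{\rm Beta}(\alpha+1,N^+-\alpha)$, let
$$p=\mathbb P(\beta_1-\beta_2\le\mu^{\rm true}-\mu^{\rm false}-\Delta).$$
Theorem 4.3 of Zhu et al. asserts that
$$\mathbb P\left(F_1\ge1-\frac{e^{-v}M+\alpha}{N^-}\right)\ge p.\tag{2}$$

**Notation.** We write
$$q=e^{-v},\qquad a=\alpha+1,\qquad b=\max(2,\lfloor qM\rfloor),\qquad \varepsilon=1-\mu^{\rm true}+\mu^{\rm false}+\Delta.$$
Since $\mu^{\rm true}\le1$ and $\mu^{\rm false}\ge0$, we have $\varepsilon>0$. Also $qM\le b+1$.

## 3. Bounding Ranking Errors Using a Single Cut

### 3.1 Intuitions

The error allowance $\alpha+qM$ in (2) can be compared with two binomial counts. We place the cut so that each score in the smaller group falls on the wrong side with probability at most $\varepsilon$. For the larger group, the same cut gives the better bound $q\varepsilon$.

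The permitted failure probability $1-p$ turns out to be at least the probability that the first count exceeds $a$. We only need that count to stay below $a+b$, and $b\ge2$. This leaves at least one binomial term unused, and that term pays for the whole tail of the second count.

### 3.2 From Ranking to Two Binomials

**Lemma 3.1.** *Suppose $\varepsilon<1$, and let $Z\sim{\rm Bin}(L,\varepsilon)$ and $Z'\sim{\rm Bin}(M,q\varepsilon)$. Then, for every $r$,*
$$\mathbb P(H<r)\ge\mathbb P(Z<r)\,\mathbb P(Z'<r).$$

### 3.3 From Two Betas to One Binomial

Suppose $a<L$. Let $U_{(1)}\le\dots\le U_{(L)}$ be $L$ independent uniform points of $[0,1]$, sorted. Let $\gamma$ be the minimum of $L$ further independent uniform points, and set $W=U_{(a)}+\gamma$.

**Lemma 3.2.** *We have $p\le\mathbb P(W>\varepsilon)$. Moreover, for $0<t\le a/L$,*
$$\mathbb P(W\le t)\ge\mathbb P({\rm Bin}(L,t)>a).$$

Both lemmas are proved in Appendix A.

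## 4. When Does the Published Bound Hold?

### 4.1 What Holds With the Published Probability?

**Theorem 4.1.** *Suppose that $p\ge3/4$ or that $\alpha+1\ge\varepsilon L$. Then, with probability at least $p$,*
$$F_1\ge1-\frac{\max(e^{-v}M,\,2)+\alpha}{N^-}.$$
*If in addition $e^{-v}M\ge2$, this is exactly the published statement (2).*

The proof is in Appendix A.3.

*Remark 4.2.* The condition $e^{-v}M\ge2$ is mild under the full assumptions of Zhu et al. A score with density at most $1/\Delta$ has variance at least
$$\int_0^{\Delta/2}2t(1-2t/\Delta)\,dt=\Delta^2/12.$$
If it is also sub-Gaussian with variance proxy $\Delta^2/(2v)$, in the usual sense of moment generating functions, its variance is at most $\Delta^2/(2v)$. Thus $v\le6$. Since $2e^6<807$, the condition then holds for every class with at least $1613$ instances.

### 4.2 What Holds for All Parameters?

The same two lemmas cover the remaining parameters, with a correction to the probability.

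**Proposition 4.3.** *With no restriction on $p$, $\alpha$ or $e^{-v}M$,*
$$\mathbb P\left(F_1\ge1-\frac{\max(e^{-v}M,\,2)+\alpha}{N^-}\right)\ge p-2(b+2)\left(\tfrac23\right)^b.$$

The proof is in Appendix B. The correction is below $10^{-5}$ once $e^{-v}M\ge40$.

## 5. Counterexamples

Both examples have $N^-=N^+=L$, $\alpha=0$ and $v=2\Delta^2$, with independent scores.

- Each corrupted score is uniform on $[3\Delta/2,5\Delta/2]$, and $\mu^{\rm false}=2\Delta$.
- Each clean score has density $1/\Delta$ on three disjoint intervals in $[0,1]$, and density zero elsewhere. An interval of mass $w$ has length $w\Delta$. The first is centered at $\Delta$, so it lies below all corrupted scores. The second is centered at the mean, which we take as $\mu^{\rm true}$.

The height assumption holds by construction. Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{\lambda(S-\mathbb ES)}\le e^{\lambda^2/8}$ for every $S\in[0,1]$ and every real $\lambda$. So all scores are sub-Gaussian with variance proxy $1/4=\Delta^2/(2v)$, and (1) holds. The examples therefore meet all the assumptions that Zhu et al. place on the score distributions. In both, (2) would imply $\mathbb P(F_1>0)\ge p$.

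### 5.1 The Bound May Fail for Small Classes

Take $L=1$ and $\Delta=0.01$. Give the intervals centers $0.01,\,0.81,\,0.91$ and masses $0.1,\,0.1,\,0.8$. The mean is $0.81$, so $\varepsilon=0.22$. Both beta variables are uniform, and
$$p=1-0.22^2/2=0.9758,\qquad\text{whereas}\qquad\mathbb P(F_1>0)=0.9.$$
Thus $p\ge3/4$ alone does not imply (2). Correcting the scale in the original argument, by dividing $\mu^{\rm true}-\mu^{\rm false}-\Delta$ by $\Delta$, does not help: it raises $p$ to $1$.

### 5.2 The Bound May Fail at Low Confidence

Fix any $L\ge3$ and let $\Delta$ be small. Give the intervals centers $\Delta,\,3\Delta,\,\frac12-\Delta$ and masses $1-8\Delta,\,4\Delta,\,4\Delta$. The mean is $3\Delta$, so $p=\mathbb P(\beta_1\le\beta_2)$. This is the probability that one uniform sample of size $L$ lies entirely below another. On the other hand, $F_1>0$ requires some clean score to leave the first interval. Hence
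$$p=\binom{2L}{L}^{-1},\qquad\text{whereas}\qquad\mathbb P(F_1>0)\le8L\Delta.$$
As $\Delta\to0$, we have $e^{-v}M\to L$, and the shortfall in (2) tends to $\binom{2L}{L}^{-1}\ge4^{-L}$. So no fixed lower bound on $e^{-v}M$ alone implies (2). The example also shows that the correction in Proposition 4.3 cannot decay faster than exponentially in $b$.

## 6. Conclusions

A single cut reduces the ranking guarantee of Zhu et al. to a comparison of two binomial tails. This proves their bound unchanged when $p\ge3/4$ and $e^{-v}M\ge2$, and with explicit corrections otherwise. Some restriction is necessary, but we do not claim that the constants $3/4$ and $2$ are optimal. Like the original argument, ours treats the scores as independent. The dependence caused by overlapping neighborhoods is left for future work.

---

# Appendix

## A. Proof of the Main Result

### A.1 Proof for Lemma 3.1

Replacing each score $S$ by $1-S$, reversing the sorted list and exchanging the two groups preserves $H$, $\varepsilon$ and the form of (1). So we may assume $N^+=L$ and $N^-=M$.

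**The cut.** Put $c=\mu^{\rm false}+\Delta$ and $\tau=c/\varepsilon$. Let $C^+$ count the clean scores below $\tau$, and let $C^-$ count the corrupted scores at or above $\tau$.

The flagged instances and the instances scoring below $\tau$ are both initial segments of the sorted list, so one set contains the other. If the flagged set is the smaller, then $H\le C^+$. Otherwise every unflagged score is at least $\tau$, and $H\le C^-$. Thus
$$H\le\max(C^+,C^-).$$

**Clean scores.** We have $1-\tau=(1-\mu^{\rm true})/\varepsilon$. Markov's inequality for $1-S^{\rm true}$ gives $\mathbb P(S^{\rm true}<\tau)\le\varepsilon$. (If $\mu^{\rm true}=1$, this probability is zero.)

**Corrupted scores.** We claim that $\mathbb P(S^{\rm false}\ge\tau)\le q\varepsilon$. If $\mu^{\rm false}\le qc$, this is Markov's inequality. Otherwise
$$e^{-v}<\mu^{\rm false}/c=1-\Delta/c\le e^{-\Delta/c},$$
so $v>\Delta/c$. Let
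$$x=\frac{\tau-\mu^{\rm false}}{\Delta}=1+\frac c\Delta\Big(\frac1\varepsilon-1\Big)\ge1.$$
The tail bound in (1) then gives
$$\mathbb P(S^{\rm false}\ge\tau)\le e^{-vx^2}\le e^{-vx}\le q\,e^{1-1/\varepsilon}\le q\varepsilon.$$

**Wrap-up.** Since the scores are independent, $C^+$ and $C^-$ are independent and are stochastically dominated by $Z$ and $Z'$, respectively. The lemma follows. ∎

### A.2 Proof for Lemma 3.2

By definition, $p=\mathbb P(\beta_2+(1-\beta_1)>\varepsilon)$. Here $\beta_2$ is distributed as the $a$-th smallest of $N^+$ uniform points, and $1-\beta_1$ as the smallest of $N^-$ other uniform points. Keeping only the first $L$ points of each sample can only increase these two values. Hence $p\le\mathbb P(W>\varepsilon)$.

Now let $t\le a/L$, so that $L-a\le L(1-t)$. Given $U_{(a)}=u<t$, the $L-a$ points above $u$ are independent and uniform on $(u,1)$. Therefore
$$
\begin{aligned}
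\mathbb P(U_{(a+1)}>t\mid U_{(a)}=u)&=\Big(1+\frac{t-u}{1-t}\Big)^{-(L-a)}\ge e^{-L(t-u)}\\
&\ge(1-(t-u))^L=\mathbb P(W>t\mid U_{(a)}=u).
\end{aligned}
$$
For $u\ge t$, both conditional probabilities equal $1$. Averaging over $u$ gives
$$\mathbb P(W\le t)\ge\mathbb P(U_{(a+1)}\le t)=\mathbb P({\rm Bin}(L,t)>a).\qquad∎$$

### A.3 Proof for Theorem 4.1

It suffices to show that $\mathbb P(H\ge a+b)\le1-p$, because $H<a+b$ means $H\le\alpha+b$. Since $H\le L$, we may assume $L\ge a+b\ge a+2$.

**The main estimate.** Suppose $\varepsilon\le a/L$. Markov's inequality for $\binom{Z'}{a+1}$, together with $qM\le b+1$, gives
$$
\mathbb P(Z'\ge a+b)\le\frac{\binom M{a+1}(q\varepsilon)^{a+1}}{\binom{a+b}{a+1}}\le\frac{(b+1)^{a+1}\,\varepsilon^{a+1}}{b(b+1)\cdots(b+a)}\le2\varepsilon^{a+1}.
$$
Put $d=L-a-1\ge1$. Since $\binom Ld\ge(L/d)^d$ and $L(1-\varepsilon)\ge d+1$,
$$
\mathbb P(Z=a+1)=\binom Ld(1-\varepsilon)^d\varepsilon^{a+1}\ge\Big(1+\frac1d\Big)^d\varepsilon^{a+1}\ge2\varepsilon^{a+1}.
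$$
Now apply Lemma 3.1, then these two bounds with $b\ge2$, and then Lemma 3.2:
$$
\begin{aligned}
\mathbb P(H\ge a+b)&\le\mathbb P(Z\ge a+b)+\mathbb P(Z'\ge a+b)\\
&\le\mathbb P(Z\ge a+2)+\mathbb P(Z=a+1)\\
&=\mathbb P(Z>a)\le1-p.
\end{aligned}
$$

**The hypothesis $p\ge3/4$.** It remains to check that this hypothesis forces $\varepsilon\le a/L$. Doerr (2018, Theorem 10 of the arXiv version) proves that $\mathbb P({\rm Bin}(L,a/L)>a)\ge1/4$ for all integers $1\le a<L$. The variable $W$ has positive density on $(0,2)$. So if $\varepsilon>a/L$, Lemma 3.2 gives
$$1-p\ge\mathbb P(W\le\varepsilon)>\mathbb P(W\le a/L)\ge1/4,$$
that is, $p<3/4$. ∎

## B. Proof for Proposition 4.3

As before, we may assume $L\ge a+b$, and we bound $\mathbb P(H<a+b)$ from below.

**The smaller group.** Uniform spacings are exchangeable, so $U_{(a+b)}-U_{(a)}$ has the law of $U_{(b)}$. It is also independent of $\gamma$. The event $\gamma>U_{(b)}$ says that the $b$ smallest of all $2L$ uniform points belong to the first sample. Hence
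$$\mathbb P(W>U_{(a+b)})=\mathbb P(\gamma>U_{(b)})=\prod_{i=0}^{b-1}\frac{L-i}{2L-i}\le2^{-b}.$$
By Lemma 3.2, $\mathbb P(U_{(a+b)}>\varepsilon)\ge p-2^{-b}$. If $\varepsilon\ge1$, this gives $p\le2^{-b}$ and there is nothing to prove. Otherwise it reads $\mathbb P(Z<a+b)\ge p-2^{-b}$, and Lemma 3.1 yields
$$\mathbb P(H<a+b)\ge p-2^{-b}-p\,\mathbb P(Z'\ge a+b).\tag{3}$$

**The larger group.** Put $s=b+1$. We have $\mathbb E2^{Z'}=(1+q\varepsilon)^M\le e^{s\varepsilon}$. By Markov's inequality and Lemma 3.2,
$$\mathbb P(Z'\ge a+b)\le2^{-a-b}e^{s\varepsilon},\qquad p\le e^{-s\varepsilon}\,\mathbb Ee^{sW}.\tag{4}$$
The beta moments satisfy
$$\mathbb EU_{(i)}^r=\frac{i(i+1)\cdots(i+r-1)}{(L+1)\cdots(L+r)}\le\frac{i(i+1)\cdots(i+r-1)}{(L+1)^r}.$$
Summing the exponential series and using $L+1\ge a+s$, we get
$$\mathbb Ee^{sU_{(i)}}\le\Big(1-\frac s{L+1}\Big)^{-i}\le\Big(1+\frac sa\Big)^i.$$
For $y\ge0$ we have $2e^{y/4}-(1+y)\ge(1-y/4)^2\ge0$. Since $\gamma$ has the law of $U_{(1)}$ and is independent of $U_{(a)}$, it follows that
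$$\mathbb Ee^{sW}\le\Big(1+\frac sa\Big)^{a+1}\le(b+2)\,2^ae^{s/4}.$$

**Wrap-up.** Multiply the two bounds in (4) and use $e^{1/4}<4/3$:
$$p\,\mathbb P(Z'\ge a+b)\le(b+2)\,2^{-b}e^{(b+1)/4}\le\tfrac43(b+2)\left(\tfrac23\right)^b.$$
Finally, $2^{-b}\le\frac23(b+2)(\frac23)^b$. Substituting both estimates into (3) proves the proposition. ∎
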